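\documentclass[letterpaper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sg}[1]{\mathsf{#1}}

\begin{document}
\title{Zero-Capacity Memoryless Cooperation Attains Tuninetti's Outer Bound to Within 18 Bits on Connected Two-user Scalar Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tuninetti bounded the capacity region of the memoryless two-user interference channel in which all four nodes transmit and receive, and left open whether the Etkin--Tse--Wang (ETW) bound extends to the same generality. This paper identifies an obstacle. Take any single-antenna Gaussian channel with in-band cooperation and independent noises whose nonzero links, however weak, form a strongly connected graph. We construct a finite memoryless side channel, depending on the gains, that has zero capacity across every cut. Placing it in parallel leaves Tuninetti's region unchanged and brings the capacity region to within 18 bits per user of it. On these channels, therefore, no general outer bound that is unaffected by such side channels can do more than 18 bits better. Moreover, no finite general sum-rate bound that is subadditive over parallel channels and vanishes on such side channels can reduce to the ETW bound. In a symmetric example the side channel raises the generalized degrees of freedom per user from at most $1/2$ to $3/4$. We also show that this tightness fails, by an unbounded amount, for a two-user erasure channel and for a four-user Gaussian channel.
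\end{abstract}

\section{Introduction}
\label{sec:intro}
Two kinds of sum-rate bounds govern the two-user Gaussian interference channel. Kramer's bound~\cite{kramer} gives the V-shaped curve of generalized degrees of freedom. In weak interference the bound of Etkin, Tse and Wang (ETW)~\cite{etw} is smaller, and it produces the W-shaped curve. Tuninetti~\cite{tuninetti} extended Kramer's bound to every memoryless channel whose four nodes all transmit and receive. That paper leaves open the problem of doing the same for the ETW bound.

Bounds of ETW type are known for several particular forms of cooperation. These include in-band cooperation between the sources~\cite{pvtx,cardone} or between the destinations~\cite{pvrx}, conferencing~\cite{wangtse}, and feedback through a backward linear deterministic interference channel~\cite{suhchotse}. Each proof uses the Gaussian or (semi-)deterministic form of its channel. With output feedback the ETW bound fails and the V-curve is achieved~\cite{suhtse}, but output feedback adds links of large capacity.

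Resources that carry no information have been studied as non-signaling boxes~\cite{pr}. They enlarge the capacity regions of some interference channels~\cite{quekshor} and multiple access channels~\cite{fawziferme}. Yao and Jafar showed that they can increase the degrees of freedom of fading broadcast channels~\cite{yjdof}, and found the assisted capacity regions of broadcast and multiple access channels~\cite{yjbc,yjmac}. In that model a sender reads its output from the box before the transmission, while a receiver chooses its input afterwards. A memoryless channel takes all its inputs before it produces any output, so it cannot be used in this way. Those results thus do not provide channels in the class of~\cite{tuninetti}. The value of cooperation links of negligible rate is examined, for other networks, in~\cite{langberg,noorzad}.

\smallskip
We show that the class of~\cite{tuninetti} itself contains zero-capacity channels that close the gap to the outer bound. For every strongly connected single-antenna Gaussian channel with in-band cooperation and independent noises, we construct a memoryless side channel with zero capacity across every cut. The two channels in parallel have the same outer bound as the Gaussian channel alone, and their ordinary Shannon capacity region is within 18 bits per user of that bound. This excludes a natural class of extensions of the ETW bound. Two counterexamples show that the result extends neither to all two-user channels nor to Gaussian channels with four users.

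\smallskip
Section~\ref{sec:model} defines the channels. Section~\ref{sec:main} states the main result, its consequences and its limits. Section~\ref{sec:sym} treats the symmetric Gaussian channel, and Section~\ref{sec:conc} lists open questions. The longer proofs are in the Appendix.

\section{Channel Model}
\label{sec:model}

{\bf Cooperative Interference Channels.}
A $K$-CoopIFC~\cite{tuninetti} is a memoryless channel $P(y_1,\ldots,y_{2K}|x_1,\ldots,x_{2K})$ among $2K$ nodes. For $i\in[1:K]$, node $i$ sends a uniform message $W_i$ of rate $R_i$ to node $i+K$. The messages are independent. Each input is a function of the node's past outputs and of its message, if it has one. We write $\cC(P)$ for the capacity region under vanishing average error probability. Unless stated otherwise, $K=2$.

We write $X$ for the vector of all inputs, and $X_S$ for the inputs of a set $S$ of nodes. A set such as $\{1,3,4\}$ is abbreviated $134$. Logarithms are in base two.

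\smallskip
{\bf The Gaussian Noise Channel.}
Throughout, a {\em Gaussian channel} is
\begin{equation}
Y_\ell=\sum_{i\ne\ell}h_{\ell i}X_i+Z_\ell,\qquad \ell\in[1:2K],
\label{eq:gauss}
\end{equation}
with arbitrary fixed complex gains $H=[h_{\ell i}]$, a unit average power constraint at each node, and independent $\mathcal{CN}(0,1)$ noises. It is {\em connected} if the directed graph with an arc $i\to\ell$ for each $h_{\ell i}\neq0$ is strongly connected.

\smallskip
{\bf Side Channels.}
A side channel is a finite-alphabet memoryless channel $Q(f|v)$ on the same nodes, where node $i$ has input $V_i$ and output $F_i$. The parallel channel $P\times Q$ has law $P(y|x)Q(f|v)$ and is again a $K$-CoopIFC.

We call $Q$ {\em non-signaling} if, for every set $S$, the law of $F_S$ depends on $v$ only through $v_S$. Equivalently,
\[
I(V_{S^c};F_S|V_S)=0\quad\text{for every $S$ and every input distribution.}
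\]
No group of nodes can learn anything about the remaining inputs through such a channel. A product of non-signaling channels is non-signaling.

We also use the fixed side channel $E$ on which each node sends one noiseless bit to all the others.

\section{Main Result: Achieving the Outer Bound with a Zero-Capacity Side Channel}
\label{sec:main}

We first recall the outer bound. For $S\subset T$ put
\[
I_{T|S}:=I(X;Y_T|X_T,Y_S),\qquad I_T:=I(X;Y_T|X_T).
\]

\begin{theorem}[{\cite[Thms.~1 and~2]{tuninetti}}]
\label{th:outer}
For every $2$-CoopIFC, $\cC(P)$ lies in the closure $\cO(P)$ of the set of nonnegative pairs that satisfy, for some joint input distribution,
\begin{subequations}
\label{eq:outer}
\begin{align}
R_1&\le\min\{I_3,\ I_{23},\ I_{234}\},\\
R_2&\le\min\{I_4,\ I_{14},\ I_{134}\},\\
R_1+R_2&\le\min\{I_{34},\ I_3+I_{134|3},\ I_4+I_{234|4}\}.
\end{align}
\end{subequations}
\end{theorem}

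\begin{proposition}
\label{prop:inv}
If $Q$ is non-signaling, then $\cO(P\times Q)=\cO(P)$.
\end{proposition}
\begin{proof}
Conditioning reduces entropy, and the two channels act independently given their inputs. Hence
\[
I(X,V;Y_T,F_T|X_T,V_T,Y_S,F_S)\le I(X;Y_T|X_T,Y_S)+I(V;F_T|V_T,F_S).
\]
The last term is at most $I(V;F_T|V_T)=0$. Equality holds when $V$ is constant.
\end{proof}

The main result is proved in Appendix~A.

\begin{theorem}
\label{th:main}
For every connected two-user Gaussian channel $P$ there is a non-signaling side channel $Q$ such that
\[
(R_1,R_2)\in\cO(P)\ \Longrightarrow\ \big([R_1-18]^+,[R_2-18]^+\big)\in\cC(P\times Q).
\]
For a two-user Gaussian channel that is not connected, the same holds with $\cC(P\times Q\times E)$ on the right.
\end{theorem}

The next corollary says how far Thm.~\ref{th:outer} can be improved by bounds that share the properties used in Proposition~\ref{prop:inv}.

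\begin{corollary}
\label{cor:barrier}
(a) Let $\mathcal{B}$ assign to every $2$-CoopIFC a region containing its capacity region. Suppose that $\mathcal{B}(P\times Q)\subseteq\mathcal{B}(P)$ whenever $Q$ is non-signaling. Then, for every connected Gaussian $P$ and every $(R_1,R_2)\in\cO(P)$, the region $\mathcal{B}(P)$ contains $([R_1-18]^+,[R_2-18]^+)$.

(b) Let $\varphi$ assign to every $2$-CoopIFC an upper bound on its sum-capacity. Suppose that $\varphi(P\times Q)\le\varphi(P)+\varphi(Q)$ for every side channel $Q$, that $\varphi(Q)=0$ for non-signaling $Q$, and that $\varphi(E)<\infty$. Then for every Gaussian $P$, connected or not,
\[
\varphi(P)\ge\max_{\cO(P)}(R_1+R_2)-36-\varphi(E).
\]
\end{corollary}
\begin{proof}
Take $Q$ from Thm.~\ref{th:main}. For (a), use $\cC(P\times Q)\subseteq\mathcal{B}(P\times Q)\subseteq\mathcal{B}(P)$. For (b), the sum-capacity of $P\times Q\times E$ is at most $\varphi(P)+\varphi(E)$.
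\end{proof}

\smallskip
{\bf Remark: How a zero-capacity channel can help.}
Consider the binary channel with $X_i=(a_i,b_i)$ for $i=1,2$, and
\[
Y_3=(a_1,\ b_1\oplus a_2),\qquad Y_4=(a_2,\ b_2\oplus a_1).
\]
The ETW bound on its sum-rate is 2, while~\eqref{eq:outer} gives 3. Let $a_1,b_1,b_2$ be fresh message bits, and suppose node 3 knows $a_2$ in advance. Then node 3 decodes $a_1$ and $b_1$. Nodes 3 and 4 {\em together} know $b_2$, although neither knows it alone.

Now let a dealer draw a uniform bit $M$, give $U=b_2\oplus M$ to nodes 2 and 3, and give $M$ to node 4. In the next slot node 2 sends $a_2=U$. Node 3 can cancel it, and node 4 recovers the earlier bit $b_2$. Repeating this achieves the rates $(2,1)$.

A set of nodes that holds both $U$ and $M$ contains $24$ or $34$, so it already knew $b_2$. The dealer has thus told no set of nodes anything new. We show that such a dealer can be replaced by a non-signaling channel that succeeds with a probability independent of the alphabet sizes. Connectivity, or the channel $E$, is used only to agree on a successful trial, at vanishing rate.

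\smallskip
{\bf Remark: Relationship with known techniques.}
Strategies that are non-signaling only on a set of admissible inputs were introduced by Holmgren and Yang~\cite{hy}. They, and Holden and Kalai~\cite{hk}, converted relaxed strategies into non-signaling ones whose success probability depends only on the number of players. Lemma~\ref{lem:box} is a version of that idea in which failures are flagged.

The code uses rate splitting~\cite{hankob,etw}, block-Markov decode-and-forward~\cite{covereg}, interference neutralization (see~\cite{pvrx}), and a final resolution signal in the manner of~\cite{suhtse}. The new ingredient is that {\em pairs} of nodes do the intermediate decoding. Their order is chosen so that, for arbitrary gains, the dealer never informs any set of nodes.

\smallskip
{\bf Remark: What Corollary~\ref{cor:barrier} does not exclude.}
The corollary concerns bounds valid for all memoryless channels, which is the setting of~\cite{tuninetti}. It does not restrict bounds proved for Gaussian channels only, or bounds that can grow when a non-signaling channel is added. The channel $Q$ depends on the gains and has very large alphabets. It is a counterexample and is not meant as a practical design.

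\smallskip
{\bf Remark: Other channels and more users.}
With the destination inputs written out, the $K$-user extension outlined in~\cite[Appendix]{tuninetti} belongs to the following family. For each chain of node sets $\emptyset=S_0\subset S_1\subset\cdots\subset S_k$,
\begin{equation}
\sum_{i\ \mathrm{counted}}R_i\le\sum_{j=1}^{k}I_{S_j|S_{j-1}},
\label{eq:chain}
\end{equation}
where user $i$ is counted if some $S_j$ contains its destination but not its source. All of~\eqref{eq:outer} has this form. The next result, proved in Appendix~B, shows that non-signaling side channels do not achieve these bounds in general.

\begin{theorem}
\label{th:limits}
(a) For every integer $m\ge1$ there is a finite $2$-CoopIFC $P$, with strongly connected links, such that $(3m/8,3m/8)\in\cO(P)$, while $(R,R)\in\cC(P\times Q)$ implies $R\le3m/10$ for every non-signaling $Q$.

(b) For every $\snr>0$ there is a connected four-user Gaussian channel $P$ on which the bounds~\eqref{eq:chain} jointly allow the sum-rate $3\log(1+\snr)$, while the sum-capacity of $P\times Q$ is at most $2\log(1+\snr)$ for every non-signaling $Q$.
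\end{theorem}

The region $\bigcup_Q\cC(P\times Q)$, with $Q$ non-signaling, is the smallest outer bound that satisfies the hypothesis of Corollary~\ref{cor:barrier}(a). On the channels of Thm.~\ref{th:limits}, a bound of that kind therefore improves on~\cite{tuninetti} by an unbounded amount.

\section{The Symmetric Gaussian Noise Channel}
\label{sec:sym}

In the symmetric model of~\cite[Sec.~IV]{tuninetti} without out-of-band links, and with independent noises, every gain has a modulus that is a power of $\snr$. The channel is therefore connected, and Thm.~\ref{th:main} applies for all values of the five exponents $(\alpha,\beta_{\rm s},\beta_{\rm d},\gamma,\tilde\alpha)$. The next result, proved in Appendix~C, measures the effect of the side channel when the cooperation links are weak.

\begin{theorem}
\label{th:sym}
Fix $\alpha\in(0,1)$. Let $P$ be Gaussian with $|h_{31}|^2=|h_{42}|^2=\snr$ and $|h_{32}|^2=|h_{41}|^2=\snr^\alpha$, and let the other eight gains have modulus at most one. As $\snr\to\infty$:

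(a) the sum-capacity of $P$ is at most $2\max\{\alpha,1-\alpha\}\log\snr+O(1)$;

(b) the largest sum-rate in $\cO(P)$ is $(2-\alpha)\log\snr+O(1)$;

(c) if $P$ is connected and $Q$ is the channel of Thm.~\ref{th:main}, the sum-capacity of $P\times Q$ is $(2-\alpha)\log\snr+O(1)$.
\end{theorem}

We draw three conclusions.
\begin{itemize}
\item For $0<\alpha<2/3$, a channel of zero capacity strictly increases the generalized degrees of freedom, up to the V-curve of output feedback~\cite{suhtse}. At $\alpha=1/2$ they rise from at most $1/2$ to $3/4$ per user.
\item Part (b) includes the classical channel, whose eight cooperation gains are zero. There the ETW bound equals $2\max\{\alpha,1-\alpha\}\log\snr+O(1)$~\cite{etw}. So no bound $\varphi$ as in Corollary~\ref{cor:barrier}(b) reduces to the ETW bound in the absence of cooperation, even to within $o(\log\snr)$.
\item It is noted in~\cite{tuninetti} that the outer bound ignores $\tilde\alpha$, which sets the gains $h_{14}$ and $h_{23}$. By Thm.~\ref{th:main}, the best bound of the kind in Corollary~\ref{cor:barrier}(a) also ignores it, up to a constant.
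\end{itemize}

\section{Conclusions}
\label{sec:conc}
On connected two-user Gaussian channels of the form~\eqref{eq:gauss}, the outer bound of~\cite{tuninetti} is within 18 bits per user of the best general bound that is unaffected by non-signaling side channels. A finite general extension of the ETW bound must either fail to be subadditive or assign a positive value to some channel that carries no information across any cut. We do not know whether the first assertion of Thm.~\ref{th:main} holds without connectivity, or whether a constant-gap analogue holds for three users or for several antennas.

\begin{thebibliography}{99}
\bibitem{kramer} G. Kramer, ``Outer bounds on the capacity of Gaussian interference channels,'' {\em IEEE Trans. Inf. Theory}, vol.~50, 2004.
\bibitem{etw} R. Etkin, D. Tse and H. Wang, ``Gaussian interference channel capacity to within one bit,'' {\em IEEE Trans. Inf. Theory}, vol.~54, 2008.
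\bibitem{tuninetti} D. Tuninetti, ``An outer bound for the memoryless two-user interference channel with general cooperation,'' arXiv:1204.3069.
\bibitem{pvtx} V. Prabhakaran and P. Viswanath, ``Interference channels with source cooperation,'' arXiv:0905.3109.
\bibitem{cardone} M. Cardone, D. Tuninetti and R. Knopp, ``The two-user causal cognitive interference channel: Novel outer bounds and constant gap result for the symmetric Gaussian noise channel in weak interference,'' arXiv:1503.07372.
\bibitem{pvrx} V. Prabhakaran and P. Viswanath, ``Interference channels with destination cooperation,'' arXiv:0907.2702.
\bibitem{wangtse} I.-H. Wang and D. Tse, ``Interference mitigation through limited transmitter cooperation,'' arXiv:1004.5421.
\bibitem{suhchotse} C. Suh, J. Cho and D. Tse, ``Two-way interference channel capacity: How to have the cake and eat it too,'' arXiv:1709.00675.
\bibitem{suhtse} C. Suh and D. Tse, ``Feedback capacity of the Gaussian interference channel to within 2 bits,'' arXiv:1005.3338.
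\bibitem{pr} S. Popescu and D. Rohrlich, ``Quantum nonlocality as an axiom,'' {\em Found. Phys.}, vol.~24, 1994.
\bibitem{quekshor} Y. Quek and P. Shor, ``Quantum and superquantum enhancements to two-sender, two-receiver channels,'' {\em Phys. Rev. A}, vol.~95, 2017.
\bibitem{fawziferme} O. Fawzi and P. Ferm\'e, ``Multiple-access channel coding with non-signaling correlations,'' {\em IEEE Trans. Inf. Theory}, vol.~70, 2024.
\bibitem{yjdof} Y. Yao and S. Jafar, ``Can non-signaling assistance increase the degrees of freedom of a wireless network?'' arXiv:2503.08597.
\bibitem{yjbc} Y. Yao and S. Jafar, ``The capacity region of the broadcast channel with non-signaling assistance,'' arXiv:2607.27434.
\bibitem{yjmac} Y. Yao and S. Jafar, ``The capacity region of the multiple access channel with non-signaling assistance,'' arXiv:2608.13860.
\bibitem{langberg} M. Langberg and M. Effros, ``On the capacity advantage of a single bit,'' arXiv:1607.07024.
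\bibitem{noorzad} P. Noorzad, M. Effros and M. Langberg, ``Can negligible cooperation increase network capacity? The average-error case,'' arXiv:1801.03655.
\bibitem{hy} J. Holmgren and L. Yang, ``The parallel repetition of non-signaling games: Counterexamples and dichotomy,'' in {\em Proc. STOC}, 2019.
\bibitem{hk} D. Holden and Y. Kalai, ``Non-signaling proofs with $O(\sqrt{\log n})$ provers are in PSPACE,'' arXiv:1910.02590.
\bibitem{hankob} T. S. Han and K. Kobayashi, ``A new achievable rate region for the interference channel,'' {\em IEEE Trans. Inf. Theory}, vol.~27, 1981.
\bibitem{covereg} T. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' {\em IEEE Trans. Inf. Theory}, vol.~25, 1979.
\bibitem{forney} G. D. Forney, ``Convolutional codes II. Maximum-likelihood decoding,'' {\em Inform. Control}, vol.~25, 1974.
\bibitem{egk} A. El Gamal and Y.-H. Kim, {\em Network Information Theory}. Cambridge Univ. Press, 2011.
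\bibitem{ow} L. Ozarow and A. Wyner, ``On the capacity of the Gaussian channel with a finite number of input levels,'' {\em IEEE Trans. Inf. Theory}, vol.~36, 1990.
\bibitem{gt} L. Georgiadis and L. Tassiulas, ``Broadcast erasure channel with feedback: Capacity and algorithms,'' in {\em Proc. NetCod}, 2009.
\end{thebibliography}

\section*{Appendix A: Proof of Thm.~\ref{th:main}}

We reduce the outer bound to a polygon, build a code that uses a dealer, and then replace the dealer by a side channel. Definitions and arguments are given for user 1. Those for user 2 are their {\em mirror images} under $1\leftrightarrow2$, $3\leftrightarrow4$.

\smallskip
{\bf 1. Reduction to a polygon.}
For a matrix $G$, let $L(G)$ be the maximum of $\log|\Delta|^2$ over all its minors $\Delta$, including the empty minor $\Delta=1$. The Cauchy--Binet formula gives
\begin{equation}
\det(\mathbf{I}+G^*G)=\sum_\Delta|\Delta|^2\ge2^{L(G)}.
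\label{eq:cb}
\end{equation}
Let $H_S$ be the submatrix of $H$ with rows $S$ and columns $S^c$. Put
\[
c_S=L(H_S),\qquad b_1=L(h_{41}),\qquad e_1=L([h_{21},h_{41}]).
\]
Let $\Pi$ be the polygon of nonnegative pairs with
\begin{gather*}
r_1\le\min\{c_3,c_{23},c_{234}\},\qquad r_2\le\min\{c_4,c_{14},c_{134}\},\\
r_1+r_2\le\min\{c_{34},\ c_3+c_{134}-b_2,\ c_4+c_{234}-b_1\}.
\end{gather*}

Gaussian variables maximize entropy, so $I_S\le\log\det(\mathbf{I}+H_S\Sigma H_S^*)$ for some $\Sigma\succeq0$ with diagonal entries at most one. The determinant is at most $(1+9)2^{c_S}$, $(1+8+1)2^{c_S}$ and $(1+3)2^{c_S}$ for $|S|=1,2,3$ respectively. Thus $I_S\le c_S+\log10$. In the same way,
\begin{equation}
I_{134|3}\le\log\Big(1+\frac{|h_{12}|^2+|h_{42}|^2}{1+|h_{32}|^2}\Big)\le c_{134}-b_2+\log3.
\label{eq:kr}
\end{equation}
It follows that $(R_1,R_2)\in\cO(P)$ implies $([R_1-\log10]^+,[R_2-\log10]^+)\in\Pi$. If both coordinates are positive, this uses $\log30\le2\log10$. If one is zero, the last two sum constraints follow from the individual ones, since $b_2\le\min\{c_3,c_{134}\}$ and $b_1\le\min\{c_4,c_{234}\}$.

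It is now enough to show that, for each $(r_1,r_2)\in\Pi$, some non-signaling side channel makes
\begin{equation}
([r_1-14.5]^+,\ [r_2-14.5]^+)
\label{eq:target}
\end{equation}
achievable. Indeed, let $Q$ be the product of these channels over the vertices of $\Pi$. Time sharing and the convexity of $[\cdot]^+$ give~\eqref{eq:target} on all of $\Pi$ with this single $Q$, and $14.5+\log10<18$.

\smallskip
{\bf 2. Rate splitting and coefficients.}
Fix $(r_1,r_2)\in\Pi$. Among the pairs $(\xi_1,\xi_2)$ with
\[
|\xi_1|\le1,\qquad|\xi_2|\le1,\qquad|h_{41}\xi_1+h_{42}\xi_2|\le1,
\]
choose one that maximizes the modulus of $g_1:=h_{31}\xi_1+h_{32}\xi_2$. Let $\omega=\max\{1,|h_{41}|,|h_{42}|\}$. The admissible pairs $(h_{42},-h_{41})/\omega$, $(1,0)/\omega$ and $(0,1)/\omega$ show that
\[
L(g_1)\ge c_{34}-\log\omega^2\ge c_{34}-c_4 .
\]
The admissible pair $(1,0)/\max\{1,|h_{41}|\}$ shows that $L(g_1)\ge[L(h_{31})-b_1]^+\ge c_{234}-e_1$.

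Split $r_1$ into a common and a private part:
\begin{equation}
r_{1c}=\min\{r_1,\ c_4-r_2,\ e_1\},\qquad
r_{1p}=r_1-r_{1c}=\max\{0,\ r_1+r_2-c_4,\ r_1-e_1\}.
\label{eq:split}
\end{equation}
The constraints of $\Pi$, the two bounds on $L(g_1)$, and $e_1\ge b_1$ give
\begin{equation}
r_{1p}\le c_{234}-b_1,\qquad r_{1p}\le L(g_1).
\label{eq:priv}
\end{equation}
Define $\rho_1>0$ by $\rho_1^2=2^{r_{1p}-c_{234}}$. By~\eqref{eq:priv}, $\rho_1\le1$ and $\rho_1|h_{41}|\le1$.

User 1 falls into one of three cases:
\begin{itemize}
\item Case I: $|h_{41}|\le\max\{|h_{21}|,|h_{31}|\}$.
\item Case II: $|h_{41}|>\max\{|h_{21}|,|h_{31}|\}$ and $|h_{34}|\le|h_{32}|$.
\item Case III: $|h_{41}|>\max\{|h_{21}|,|h_{31}|\}$ and $|h_{34}|>|h_{32}|$.
\end{itemize}
In Cases II and III we have $c_{234}=b_1$, so $r_{1p}=0$. The two users may be in different cases.

Finally, choose $\mu,\nu$ of modulus at most one with
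\begin{equation}
\mu h_{32}=\nu h_{34},
\label{eq:neutral}
\end{equation}
taking $\nu=1$ if $|h_{34}|\le|h_{32}|$, and $\mu=1$ otherwise.

\smallskip
{\bf 3. A code with a dealer.}
There are four message streams $j\in\{1c,1p,2c,2p\}$, with rates $R_j=[r_j-7.1]^+$. Transmission is in blocks of $n$ symbols. Stream $j$ has a new message with $\lfloor2^{nR_j}\rfloor$ values in each of the first $B$ blocks, and a constant message afterwards. There are $B+D_5$ blocks in all. The integers $D_1\le\cdots\le D_5$ are fixed in Part~5 and do not depend on $n$ or $B$.

For a large odd $q$ let
\[
\mathbb{A}=\{\sqrt6\,(u+\mathrm{i}v)/q:\ u,v\in\mathbb{Z},\ |u|,|v|<q/2\}.
\]
This is a group under addition $\oplus$ modulo $\sqrt6\,\mathbb{Z}[\mathrm{i}]$. A uniform element has mean zero and variance $1-q^{-2}$.

Each user has six signals. Those of user 1 are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
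\begin{tabular}{llclll}
\hline
signal & streams & lag & holders of $U$ & holders of $M$ & terms sent\\
\hline
$\sg c_1$ & $1c$ & $0$ & -- & -- & node 1: $A$\\
$\sg p_1$ & $1p$ & $0$ & -- & -- & node 1: $\rho_1A$\\
$\sg d_1$ & $1c$ & $D_1$ & $1,2$ & $1,4$ & node 2: $\mu U$;\quad node 4: $-\nu M$\\
$\sg z_1$ & $1p$ & $D_2$ & $1,2$ & $3$ & node 1: $\xi_1U$;\quad node 2: $\xi_2U$\\
$\sg s_1$ (Cases I, II) & $1c$ & $D_2$ & $1,2$ & $3,4$ & node 2: $U$\\
$\sg s_1$ (Case III) & $1c$ & $D_3$ & $1,4$ & $3$ & node 4: $U$\\
$\sg f_1$ & $1c,1p,2c$ & $D_4$ & $1,2,4$ & $3$ & node $i^\star$: $U$\\
\hline
\end{tabular}
\end{center}
Here $i^\star\in\{1,2,4\}$ maximizes $|h_{3i}|$.

In block $t$, a signal with lag $\ell$ has a codeword $A\in\mathbb{A}^n$ indexed by {\em all} the messages of its streams in blocks $1,\ldots,t-\ell$. Codewords are drawn uniformly and independently over signals, blocks and indices. The codebooks are known to all nodes.

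The signals $\sg d,\sg z,\sg s,\sg f$ are {\em masked}. Before each block, and for each masked signal, a dealer who knows the true messages draws a fresh uniform $M\in\mathbb{A}^n$. It sets $U=A\oplus M$ and gives the {\em shares} $U$ and $M$ to the listed holders.

Each node transmits the complex sum of its terms, divided by $\sqrt8$. A node has at most eight terms, and they belong to different signals. Its symbols are therefore i.i.d.\ with variance less than one. A node whose block would have energy above $n$ stays silent. This event has vanishing probability, and we count it as an error.

For one symbol time, let $A_k$ be the true codeword symbol of signal $k$. Let $O_i$ consist of $Y_i$, the share symbols held by node $i$ and, for a source, its own two unmasked symbols. The tuple $(A,O)$ is i.i.d.\ over time, and its law does not depend on the lags. Each node quantizes its output to finitely many values. We choose the quantizers fine enough to preserve the finitely many strict inequalities proved in Part~5.

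\smallskip
{\bf 4. Decoding with a bounded delay.}
A set $T$ of nodes {\em decodes a stream with delay $D$} if each message $b$ of that stream can be computed from the pooled data of $T$ at the end of block $b+D-1$, with error probability vanishing as $n\to\infty$. No physical node needs to carry out this computation. The following lemma is a tree-code union bound, as in~\cite{forney}, for several streams.

\begin{lemma}
\label{lem:tree}
Let $\cJ$ be a set of streams. Let $\cK$ be a set of signals that have lag at most $\ell$ and involve only streams in $\cJ$. For $J\subseteq\cJ$, let $\cK(J)$ be the signals in $\cK$ that involve a stream of $J$. Put $R_J=\sum_{j\in J}R_j$ and
\[
\Phi(\cE):=I(A_\cE;O_T|A_{\cK\setminus\cE}),\qquad \cE\subseteq\cK .
\]
Suppose that $R_J<\Phi(\cK(J))$ for every nonempty $J\subseteq\cJ$ whose streams all have positive rate. Then $T$ decodes $\cJ$ with a delay that depends only on $\ell$, the rates and $\Phi$.
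\end{lemma}
\begin{proof}
The $A_k$ are independent, so $\Phi$ is increasing in $\cE$. Let $2\eta>0$ be the least slack in the hypothesis, and choose $D$ with $(D-\ell)\eta>\ell R_\cJ$.

Assume the messages before block $b$ are known. The decoder seeks messages for blocks $b,\ldots,b+D-1$ whose codewords in $\cK$ are jointly typical with $O_T$ in each of these blocks. It outputs the messages of block $b$. The true messages pass this test with probability tending to one.

Consider a candidate that is wrong in block $b$. Let $J_t$ be the set of streams in which it is wrong somewhere in blocks $b,\ldots,t$. Each $J_t$ is nonempty and contains only streams of positive rate. At most $2^{n\sum_tR_{J_t}}$ candidates have a given sequence $(J_t)$.

In block $t+\ell$, every signal in $\cK(J_t)$ has a wrong index. Codewords with wrong indices are independent of each other and of everything actually sent or observed. By the joint typicality lemma~\cite[Ch.~2]{egk} and the monotonicity of $\Phi$, the candidate passes block $t+\ell$ with conditional probability at most $2^{-n(\Phi(\cK(J_t))-\eta)}$, for a small enough typicality parameter. The union bound for the sequence $(J_t)$ thus has exponent at most
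\[
\sum_{t=b}^{b+D-1}R_{J_t}-\sum_{t=b}^{b+D-1-\ell}\big(\Phi(\cK(J_t))-\eta\big)\le\ell R_\cJ-(D-\ell)\eta<0 .
\]
The number of sequences does not depend on $n$. Induction on $b$ completes the proof.
\end{proof}

We bound $\Phi$ by the method of~\cite{ow}. Let $\Xi$ be uniform on $\mathbb{A}^k$. Let $\tilde Y=G\Xi/\sqrt8+\tilde Z$, where $\tilde Z$ is independent of $\Xi$, with mean zero and covariance at most $\sigma^2\mathbf{I}$. For all large $q$,
\begin{equation}
I(\Xi;\tilde Y)\ge\log\det\Big(\mathbf{I}+\frac{G^*G}{8\sigma^2}\Big)-0.51k .
\label{eq:ow}
\end{equation}
To see this, add to $\Xi$ an independent dither that is uniform on a grid cell. The result $\Xi'$ has differential entropy $k\log6$. Its best linear estimate from $\tilde Y$ has error covariance at most $(\mathbf{I}+G^*G/(8\sigma^2))^{-1}+o(1)$ as $q\to\infty$. Now use $I(\Xi;\tilde Y)\ge I(\Xi';\tilde Y)$, the Gaussian bound on $h(\Xi'|\tilde Y)$, and $\log(\pi e/6)<0.51$. For $\sigma=1$ and $k\le2$ we obtain
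\begin{equation}
I(\Xi;\tilde Y)\ge\log\det(\mathbf{I}+G^*G)-7.02\ge L(G)-7.02 .
\label{eq:ow2}
\end{equation}

These bounds apply to $\Phi(\cE)$ as follows. Given $A_{\cK\setminus\cE}$, the set $T$ subtracts from its outputs every term it can compute. Note that $A$ and either share determine the other share. In each use below, $T$ holds exactly one share of each masked signal in $\cE$. The other share is uniform and independent of the held one, and given the held one it is a bijective function of $A$. Let $\Xi$ consist of these other shares and of the unmasked symbols in $\cE$. Then $\Phi(\cE)$ is at least the mutual information between $\Xi$ and the residual output.

\smallskip
{\bf 5. The five decoding steps.}
Put $r_J=\sum_{j\in J}r_j$. Every set $J$ in Lemma~\ref{lem:tree} has $R_J\le r_J-7.1$. So it suffices to find $\cE\subseteq\cK(J)$ with
\begin{equation}
\Phi(\cE)\ge r_J-7.02 .
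\label{eq:goal}
\end{equation}
In Step $s$ the signals of $\cK$ have lags at most $D_{s-1}$, where $D_0=0$. We choose $D_s\ge D_{s-1}$ to be at least the delays that Lemma~\ref{lem:tree} gives for that step and its mirror image. The definition of the lags is therefore not circular. Note that node 2 knows every transmitted term of the signals of user 2.

\smallskip
{\em Step 1: the set $24$ decodes $1c$.}
Take $\cK=\cE=\{\sg c_1\}$. This set knows all terms except those of $\sg c_1$ and $\sg p_1$. Use the output with the stronger link $h$ from node 1, and treat $\sg p_1$ as noise. If $1c$ has positive rate, then $e_1>0$ and $|h|^2=2^{e_1}$. We have $2^{-e_1}\le2^{-r_{1c}}$ by~\eqref{eq:split}, and $\rho_1^2\le2^{-r_{1c}}$ because $r_1\le c_{234}$. By~\eqref{eq:ow},
\[
\Phi(\cE)\ge\log\frac{|h|^2}{8+|h|^2\rho_1^2}-0.51\ge r_{1c}-\log9-0.51 .
\]

\smallskip
{\em Step 2: in Cases I and II, the set $23$ decodes $1c$ and $1p$.}
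Take $\cK=\{\sg c_1,\sg p_1,\sg d_1\}$. Node 2 knows the terms of all other signals. We apply~\eqref{eq:ow2}.
\begin{itemize}
\item Case I, $1c\in J$. Take $\cE=\{\sg c_1\}$. Then $G=[h_{21},h_{31}]^{\mathsf T}$ and $L(G)=c_{234}\ge r_1$.
\item Case I, $J=\{1p\}$. Take $\cE=\{\sg p_1\}$. Then $G=\rho_1[h_{21},h_{31}]^{\mathsf T}$ and $L(G)\ge c_{234}+\log\rho_1^2=r_{1p}$.
\item Case II, where only $J=\{1c\}$ occurs. Take $\cE=\{\sg c_1,\sg d_1\}$. The unknown share of $\sg d_1$ is $M$, which node 4 sends with $\nu=1$. So $G$ is $H_{23}$ up to the sign of a column, and $L(G)=c_{23}\ge r_1$.
\end{itemize}

\smallskip
{\em Step 3: the set $34$ decodes all four streams.}
Let $\cK$ contain $\sg c_i,\sg p_i,\sg d_i,\sg z_i$ for $i=1,2$, and also $\sg s_i$ if user $i$ is in Case I or II. The set $34$ holds $M$, and not $U$, for every masked signal in $\cK$. It holds the transmitted share $U$ of every signal outside $\cK$.
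\begin{itemize}
\item $1c\in J$. Take $\cE=\{\sg c_1,\sg s_1\}$ in Cases I and II. Take $\cE=\{\sg c_1,\sg d_1\}$ in Case III, where $\mu=1$. Either way $G=H_{34}$, and $L(G)=c_{34}\ge r_1+r_2$. The case $2c\in J$ is the mirror image.
\item $J=\{1p\}$. Take $\cE=\{\sg z_1\}$. Then $L(G)\ge L(g_1)\ge r_{1p}$ by~\eqref{eq:priv}. The case $J=\{2p\}$ is the mirror image.
\item $J=\{1p,2p\}$. Take $\cE=\{\sg z_1,\sg z_2\}$. The matrix $G$ has diagonal $g_1,g_2$ and off-diagonal entries of modulus at most one. Both rates are positive, so $|g_1|,|g_2|>1$. By~\eqref{eq:cb} and~\eqref{eq:priv},
\[
\det(\mathbf{I}+G^*G)\ge|g_1|^2+|g_2|^2+(|g_1g_2|-1)^2\ge|g_1g_2|^2\ge2^{r_{1p}+r_{2p}} .
\]
\end{itemize}

\smallskip
{\em Step 4: in Case III, the set $23$ decodes $1c$ and $1p$.}
Only $J=\{1c\}$ occurs. Take $\cK=\{\sg c_1,\sg p_1,\sg d_1,\sg s_1\}$ and $\cE=\{\sg c_1,\sg s_1\}$. Node 2 knows the terms of all signals outside $\cK$ and holds a share of $\sg d_1$. Node 3 holds the mask of $\sg s_1$, which node 4 sends. So $G=H_{23}$ and $L(G)=c_{23}\ge r_1$.

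\smallskip
{\em Step 5: node 3 alone decodes $1c$, $1p$ and $2c$.}
Let $\cK$ contain the six signals of user 1 and $\sg c_2,\sg d_2,\sg s_2$. Every $\cK(J)$ contains $\sg f_1$, so we take $\cE=\{\sg f_1\}$.

Node 3 holds a share of each of $\sg z_1,\sg s_1,\sg d_2,\sg s_2$, and the transmitted share of $\sg f_2$. Given $A_{\cK\setminus\cE}$, it can therefore remove everything except $\sg f_1,\sg d_1,\sg p_2$ and $\sg z_2$. The last two arrive with coefficients of modulus at most $1/\sqrt8$. We treat them as noise, so $\sigma^2=10/8$.

By~\eqref{eq:neutral}, the two terms of $\sg d_1$ add up at node 3 to
\[
\mu h_{32}(U-M)/\sqrt8=\mu h_{32}(A+\Lambda)/\sqrt8,
\]
where $\Lambda\in\sqrt6\,\mathbb{Z}[\mathrm{i}]$ is the wrap-around in $A\oplus M$. Given $A$, each real coordinate of $\Lambda$ takes at most two values. Revealing $\Lambda$ thus raises the mutual information by at most two bits, and it lets node 3 remove $\sg d_1$. By~\eqref{eq:ow},
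\[
\Phi(\cE)\ge\log\big(1+|h_{3i^\star}|^2/10\big)-2.51\ge c_3-5.84 .
\]
The mirror image of~\eqref{eq:split} gives $r_J\le r_1+r_{2c}\le c_3$. So~\eqref{eq:goal} holds in all five steps.

\smallskip
For fixed $B$ and large $n$, we can now fix codebooks for which, with probability as close to one as desired, no energy violation occurs and every decision in Steps 1--5 and their mirror images is correct.

\smallskip
{\bf 6. Removing the dealer.}

\begin{lemma}
\label{lem:box}
Let all alphabets be finite and let $\Omega\subseteq\mathcal{V}_1\times\cdots\times\mathcal{V}_4$ be nonempty. Let $\Psi(f|v)$, $v\in\Omega$, be a kernel such that, for every $S$, the marginal law of $f_S$ depends on $v\in\Omega$ only through $v_S$. Then there is a non-signaling channel $Q$, defined on all inputs and with one extra output symbol $\bot$ at each node, such that
\[
Q(f|v)=6^{-4}\,\Psi(f|v)\quad\text{whenever $v\in\Omega$ and no $f_i$ equals $\bot$.}
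\]
\end{lemma}
\begin{proof}
Let $\psi_S(f_S|v_S)=6^{-|S|}\Psi(f_S|v_S)$ if $v_S$ extends to a point of $\Omega$, and let it be zero otherwise. Thus $\psi_\emptyset=1$. For $S\subseteq T$, let $\psi_T(f_S|v_T)$ denote the sum of $\psi_T(f_T|v_T)$ over $f_{T\setminus S}$. This sum is either $0$ or $6^{-|T\setminus S|}\psi_S(f_S|v_S)$.

Define the probability that the nodes in $S$ receive the ordinary symbols $f_S$, and all other nodes receive $\bot$, to be
\begin{equation}
\sum_{T\supseteq S}(-1)^{|T\setminus S|}\,\psi_T(f_S|v_T).
\label{eq:ie}
\end{equation}
This is at least $(2-(7/6)^4)\,\psi_S(f_S|v_S)\ge0$.

Sum~\eqref{eq:ie} over all outputs of one node $i$, including $\bot$. Each term with $i\in T$ appears twice with opposite signs. What remains is formula~\eqref{eq:ie} for the other nodes. By repetition, the marginal on any set $S'$ involves only the sets $T\subseteq S'$, and so depends only on $v_{S'}$. Taking $S'=\emptyset$ shows that the total mass is one. Taking $S=1234$ in~\eqref{eq:ie} gives the stated identity.
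\end{proof}

Let the {\em record} $v_i$ of node $i$ before block $t$ consist of its message, if any, its earlier shares and its earlier quantized outputs. Records take finitely many values. Let $\Omega_t$ be the set of record tuples for which every decoding decision due before block $t$ agrees with the messages in $v_1$ and $v_2$. Let $\Psi_t$ be the law of the shares that the dealer hands out for block $t$.

We check the hypothesis of Lemma~\ref{lem:box}. Given $v$, the shares of different signals are independent. If a set $S$ holds copies of at most one share of a signal, their law does not depend on $v$. If it holds both shares, their law is determined by the codeword. By the table, $S$ then contains one of the following sets, each of which can compute that codeword when $v\in\Omega_t$.
\begin{itemize}
\item For $\sg d_1$: node 1, or $24$ by Step 1.
\item For $\sg z_1$: node 1, or $23$ by Step 2. In Case III this codeword has a constant index.
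\item For $\sg s_1$ in Cases I and II: node 1, or $23$ by Step 2, or $24$ by Step 1.
\item For $\sg s_1$ in Case III: node 1, or $34$ by Step 3.
\item For $\sg f_1$: one of $13$, $23$ and $34$. The set $13$ has $W_1$ and decodes $2c$ by the mirror image of Step 1. The set $23$ has $W_2$ and decodes $1c,1p$ by Step 2 or 4. The set $34$ decodes everything by Step 3.
\end{itemize}
In each instance the lag of the signal is at least the decoding delay, so the decisions needed are due before block $t$. The signals of user 2 are the mirror image. Lemma~\ref{lem:box} therefore gives a non-signaling channel $Q_t$. The side channel is the product of the $Q_t$ over the $B+D_5$ blocks.

Before block $t$, the nodes feed their records into $Q_t$ on $m$ consecutive channel uses. Each node then tells all the others which of its $m$ outputs were $\bot$. On a connected channel these $4m$ bits are relayed along directed paths, with unit-power repetition codes and one transmitter at a time. Otherwise they are sent over $E$. The nodes take as shares the outputs of the first trial in which nobody received $\bot$, or default values if there is none. They discard all other data from this phase.

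If $v\in\Omega_t$, such a trial exists except with probability $(1-6^{-4})^m$, and its outputs have exactly the law $\Psi_t(\cdot|v)$. The system can thus be coupled with the dealer's system so that the two agree until the first error or the first failure of one of these phases. For fixed $B$ and $\delta>0$, the total failure probability is below $\delta$ if each phase lasts $n_0$ channel uses, where $n_0$ {\em does not depend on $n$}.

Take $B$ large, then $\delta$ small, then $n$ large. We obtain a finite side channel and a code of length $N=(n+n_0)(B+D_5)$ that meets the power constraints. Its error probability is at most $2\delta$, and its rates are arbitrarily close to $R_{ic}+R_{ip}\ge[r_i-14.2]^+$.

It remains to make the error vanish with the side channel held fixed. Treat the code as one use of a memoryless interference channel from $(W_1,W_2)$ to $(\widehat W_1,\widehat W_2)$. With independent uniform inputs, Fano's inequality gives $I(W_i;\widehat W_i)\ge(1-2\delta)H(W_i)-1$. Independent random outer codes achieve both mutual informations at once. Dividing by $N$ gives~\eqref{eq:target}. \hfill$\blacksquare$

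\section*{Appendix B: Proof of Thm.~\ref{th:limits}}

Consider a reliable code of length $N$ for $P\times Q$, with $Q$ non-signaling. Let $\Gamma_{S,t}$ be everything the nodes in $S$ know before time $t$. Suppose $S$ contains the destinations, and none of the sources, of a set $\mathcal{U}$ of users. Fano's inequality and the chain rule give
\begin{equation}
N\Big(\sum_{i\in\mathcal{U}}R_i-\epsilon_N\Big)\le\sum_tI(W_\mathcal{U};Y_{S,t},F_{S,t}|\Gamma_{S,t})=\sum_tI(W_\mathcal{U};Y_{S,t}|\Gamma_{S,t}),
\label{eq:key}
\end{equation}
with $\epsilon_N\to0$. For the equality, note that the law of $F_{S,t}$ given the messages, the past and $Y_{S,t}$ depends only on $V_{S,t}$, which is a function of $\Gamma_{S,t}$.

\smallskip
{\bf Part (a).}
Let $X_1,X_2\in\{0,1\}^m$ and $X_3,X_4\in\{0,1\}$. Put $Y_1=(X_3,X_4)$ and $Y_2=X_1$. Let $Y_3$ and $Y_4$ be copies of the packet $X_2$, erased independently with probability $1/2$. Independent uniform inputs give
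\begin{gather*}
I_3=I_4=m/2,\qquad I_{14}=m/2+1,\qquad I_{34}=I_{134}=3m/4,\\
I_{134|3}=m/4,\qquad I_{23}=I_{234}=I_{234|4}=m .
\end{gather*}
Hence $(3m/8,3m/8)\in\cO(P)$.

By~\eqref{eq:key}, the degraded-channel converse for erasure broadcasting with feedback~\cite{gt} survives the side channel. Put $\theta_t=H(X_{2,t}|\Gamma_{134,t})$. The variable $\Gamma_{134,t}$ contains $W_1$ and $\Gamma_{3,t}$, and it determines $Y_{1,t}$. Therefore
\begin{align*}
I(W_1;Y_{3,t}|\Gamma_{3,t})&\le I(\Gamma_{134,t};Y_{3,t})\le(m-\theta_t)/2,\\
I(W_2;Y_{134,t}|\Gamma_{134,t})&\le I(X_{2,t};Y_{3,t},Y_{4,t}|\Gamma_{134,t})=3\theta_t/4 .
\end{align*}
Applying~\eqref{eq:key} to $S=3$ and $S=134$ yields $2R_1+\frac43R_2\le m$. For $R_1=R_2=R$ this is $R\le3m/10$.

\smallskip
{\bf Part (b).}
The sources are $1,\ldots,4$ and the destinations are $5,\ldots,8$. Put $\tau=\log(1+\snr)$. The links $3\to6$ and $4\to5$ have gain $\sqrt{\snr}$. The {\em strong} links
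\[
1\leftrightarrow6,\quad2\leftrightarrow5,\quad3\leftrightarrow4,\quad7\leftrightarrow8,\quad5\to7,\quad6\to7,\quad7\to3
\]
have gain $(1+\snr)^{3/2}$. All other gains are zero. This channel is connected.

We claim that $(\tau,\tau,\tau,0)$ satisfies~\eqref{eq:chain} with independent $\mathcal{CN}(0,1)$ inputs. The chain rule gives $I_T\le I_S+I_{T|S}$ for $S\subset T$. So the right side of~\eqref{eq:chain} is at least $I_{S_j}$ for each $j$. If a strong link enters some $S_j$, this is at least $3\tau$.

The only nonempty proper sets that no strong link enters are $16$, $25$, $1256$ and $C:=125678$. They count user 2, user 1, no user, and users 3 and 4, respectively. A chain cannot contain both $16$ and $25$. Since $I_{16}=I_{25}=\tau$ and $I_C=2\tau$, the claim follows.

For the converse put $\tilde Y_6=\sqrt{\snr}\,X_3+Z_6$ and $\tilde Y_5=\sqrt{\snr}\,X_4+Z_5$. After a set subtracts its own inputs, the outputs of $16$, $25$ and $C$ reduce to $\tilde Y_6$, $\tilde Y_5$ and $(\tilde Y_5,\tilde Y_6)$, apart from independent noise. Also, $\Gamma_{C,t}$ contains $W_1$, $W_2$, $\Gamma_{16,t}$ and $\Gamma_{25,t}$. The time-$t$ terms of~\eqref{eq:key} for these three sets are therefore at most
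\[
I(\Gamma_{C,t};\tilde Y_{6,t}),\qquad I(\Gamma_{C,t};\tilde Y_{5,t}),\qquad I(X_{3,t};\tilde Y_{6,t}|\Gamma_{C,t})+I(X_{4,t};\tilde Y_{5,t}|\Gamma_{C,t}).
\]
These add up to $I(X_{3,t};\tilde Y_{6,t})+I(X_{4,t};\tilde Y_{5,t})$. The power constraints give $R_1+R_2+R_3+R_4\le2\tau$. \hfill$\blacksquare$

\section*{Appendix C: Proof of Thm.~\ref{th:sym}}

{\bf Part (a).}
We follow the argument of~\cite{etw} and pay a constant for the eight weak links. For each weak link $i\to\ell$ put $G_{\ell i}=h_{\ell i}X_i+Z_{\ell i}$, with independent noises of variance $1/3$. We may realize $Y_1$ and $Y_2$ as sums of three such variables, and write
\[
Y_3=Y_3'+G_{34},\qquad Y_4=Y_4'+G_{43},\qquad Y'_\ell=h_{\ell1}X_1+h_{\ell2}X_2+Z'_\ell,
\]
where $Z_3',Z_4'$ have variance $2/3$. Below, all variables are sequences of length $N$, and $G$ collects the eight sequences $G_{\ell i}$.

The four components of $\Theta=(W_1,W_2,Z_3',Z_4')$ are independent. The inputs at time $t$ are functions of $\Theta$ and the past of $G$. Hence $I(\Theta;G)\le8N\log4=16N$. For $i=1,2$, the sequence $X_i$ is a function of $(W_i,G)$.

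Put $S_1=h_{41}X_1+Z_4'$ and $S_2=h_{32}X_2+Z_3'$. By Fano's inequality,
\begin{align*}
N(R_1-\epsilon_N)&\le I(W_1;G)+I(W_1;S_1,Y_3'|G)\\
&\le16N+h(S_1|G)+h(Y_3'|S_1)-h(S_2,Z_4'|W_1,G).
\end{align*}
The last entropy equals
\[
h(S_2|G)+h(Z_4')-I(S_2;W_1|G)-I(Z_4';S_2,W_1,G).
\]
The two mutual informations are at most $I(W_1;G|W_2,Z_3')$ and $I(Z_4';G|W_1,W_2,Z_3')$, respectively. Each is at most $I(\Theta;G)\le16N$. Subtracting $(h_{31}/h_{41})S_1$ from $Y_3'$ shows that
\[
h(Y_3'|S_1)-h(Z_4')\le N\log\big(1+\tfrac32\snr^\alpha+\snr^{1-\alpha}\big).
\]
Now add the mirror-image bound on $R_2$. The terms $h(S_1|G)$ and $h(S_2|G)$ cancel, leaving
\[
R_1+R_2\le96+2\log\big(1+\tfrac32\snr^\alpha+\snr^{1-\alpha}\big).
\]

\smallskip
{\bf Parts (b) and (c).}
For $\snr\ge1$ we have $c_3=c_{134}=\log\snr$ and $b_2=\alpha\log\snr$. By $I_3\le c_3+\log10$ and~\eqref{eq:kr}, every sum-rate in $\cO(P)$ is at most $(2-\alpha)\log\snr+\log30$.

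Conversely, take independent $\mathcal{CN}(0,1)$ inputs. The six single-rate bounds in~\eqref{eq:outer} are at least $\log\snr$. The terms $I_{134|3}$ and $I_{234|4}$ are at least $(1-\alpha)\log\snr-1$, and $I_{34}\ge2\log(\snr-\snr^\alpha)$. For large $\snr$, the region $\cO(P)$ thus contains the point $R_1=R_2=(1-\alpha/2)\log\snr-1/2$. This proves (b).

Part (c) follows from (b), Thms.~\ref{th:outer} and~\ref{th:main}, and Proposition~\ref{prop:inv}. \hfill$\blacksquare$

\end{document}
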